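# Exact limits on the speed of systems consolidation

Claude

*Autonomous unpublished manuscript*

## Abstract

In systems consolidation, an early learning site driven by errors teaches a late site that stores the memory. For a linear model of this process, Alemi, Aksay and Goldman proved stability when the ratio $\alpha$ of late to early learning rates is at most $1-\mu$. Here $\mu\in(0,1)$ bounds the perturbation of the error signal relative to the error itself. We replace this sufficient condition by necessary and sufficient conditions for stability under all time-varying inputs and all such perturbations. With two or more input channels, the exact limit is

$$\alpha\le \frac{1-\mu^2}{2\left(1-\sqrt{1-\mu^2}\right)},$$

which grows like $\mu^{-2}$ for weak perturbations. With one channel, the limit is strictly larger and solves an explicit equation. Above either limit, smooth periodic signals make the weights grow exponentially. For two or more channels we also treat chains of any length. All chains with successive rate ratios at most $\alpha$ are stable exactly when the constant-ratio chains of three, four and five stages are stable. Finally, we obtain the exact condition for the weight errors of the oculomotor integrator model to be bounded uniformly over commands and initial activity.

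## I. Introduction

Many memories are acquired at one site and later stored at another. In cerebellar learning, the first site receives an error signal, while the second learns only from the output of the first [1,2]. The late site thus changes the error without observing it, and the resulting feedback loop can become unstable. This raises the question of how fast the late site may learn.

Alemi, Aksay and Goldman [1] addressed the question with a Lyapunov function. They allowed the error signal to be perturbed by up to a fraction $\mu$ of its size and proved stability for rate ratios $\alpha\le1-\mu$. For a recurrent model of the oculomotor integrator they obtained $\alpha\le c(1-\mu)$, where $c$ measures the alignment of cerebellar input with the readout. They noted that their analysis leaves larger ratios undecided, and they illustrated instability by simulation. We know of no sharper result for these models.

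Here we locate the boundary of worst-case stability. We first show that, with at least two input channels, the classical circle criterion is necessary as well as sufficient for a consolidation chain of any length (Theorem 1). For two stages this gives a closed formula (Theorem 2). The one-channel model of [1] has a different boundary, which we find with a nonquadratic Lyapunov function (Theorem 3). In both cases the late site may learn much faster than the early site if perturbations are weak.

A bound below one reappears when the same ratio must be safe for chains of every length. With at least two channels, we reduce that bound exactly to three short chains (Theorem 4). Last, we treat the integrator, where the input to the learning rules is generated by the network being trained (Theorem 5).

## II. Results

### A. Model of multistage consolidation

The input is a measurable, locally bounded signal $\mathbf r(t)\in\mathbb R^N$. There are $m$ stages, with weights $\mathbf w_1,\dots,\mathbf w_m\in\mathbb R^N$ and positive learning rates $\eta_1,\dots,\eta_m$. The first stage learns from the error, and each later stage learns from its predecessor:

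$$
\begin{aligned}
e&=(\mathbf w_1+\dots+\mathbf w_m-\mathbf w^*)^\top\mathbf r,\\
\dot{\mathbf w}_1&=-\eta_1(e+\xi)\,\mathbf r,\qquad
\dot{\mathbf w}_j=\eta_j(\mathbf w_{j-1}^\top\mathbf r)\,\mathbf r\quad(2\le j\le m).
\end{aligned}\tag{1}
$$

The perturbation satisfies $|\xi|\le\mu|e|$. Equivalently, $\xi=\delta(t)e$ for a measurable $\delta$ with $|\delta|\le\mu$. Throughout,

$$0<\mu<1,\qquad \sigma=\sqrt{1-\mu^2}.$$

The toy model of [1] is the case $m=2$, $N=1$. The learning rules of its integrator model reduce to $m=2$ and general $N$ (Section II E).

Let $Z$ be the $m\times N$ matrix with rows $\mathbf w_1^\top,\dots,\mathbf w_{m-1}^\top,(\mathbf w_m-\mathbf w^*)^\top$. Consolidation is complete when $Z=0$. Put $\mathbf x=Z\mathbf r$, so that $e=\mathbf 1^\top\mathbf x$. Let $\mathbf b=(-\eta_1,0,\dots,0)^\top$, and let $S$ have entries $S_{j,j-1}=\eta_j$ and zeros elsewhere. Then

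$$
\dot Z=(A\mathbf x+\mathbf b\xi)\mathbf r^\top=A_\delta Z\mathbf r\mathbf r^\top,
\qquad A=S+\mathbf b\mathbf 1^\top,\quad A_\delta=A+\delta\,\mathbf b\mathbf 1^\top. \tag{2}
$$

The model is *robustly stable* if $\|Z(t)\|\le C\|Z(0)\|$ with one constant $C$ for all inputs and perturbations. It is *resonant* if some smooth periodic $\mathbf r$ and $\delta$ produce exponential growth. The Appendix gives the full definitions and the standard theorems that we use.

### B. An exact stability criterion

#### 1. Theory

Define

$$p(z)=1+\sum_{j=1}^m\eta_1\cdots\eta_j\,z^j.$$

Since $\mathbf 1^\top(s-S)^{-1}\mathbf b=1-p(1/s)$, the formulas for a rank-one update give

$$
\det(s-A)=s^mp(1/s),\qquad H(s):=\mathbf 1^\top(s-A)^{-1}\mathbf b=\frac1{p(1/s)}-1. \tag{3}
$$

The polynomials $s^m$ and $s^mp(1/s)$ are coprime. Hence this realization of $H$ is minimal, and every eigenvalue of $A$ is a pole of $H$. Also, $H(0)=-1$ and $H(\infty)=0$.

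**Theorem 1.** *Consider the condition*

$$
p\text{ is Hurwitz},\qquad |p(iy)|\ge\mu\,|p(iy)-1|\quad\text{for all real }y. \tag{4}
$$

*(a) If (4) holds, the model is robustly stable for every $N\ge1$.*

*(b) If (4) holds with strict inequality, then $\int_0^\infty e^2\,dt\le C\|Z(0)\|^2$ for every input. Moreover, $Z\to0$ exponentially for every persistently exciting input.*

*(c) If (4) fails and $N\ge2$, the model is resonant.*

*Proof.* (a) By (3), condition (4) says that $A$ is Hurwitz and $\mu\sup_\omega|H(i\omega)|\le1$. Take $P$ from the bounded real lemma and set $L=\operatorname{tr}(Z^\top PZ)$. Then

$$\dot L=2\mathbf x^\top P(A\mathbf x+\mathbf b\xi)\le\xi^2-\mu^2e^2\le0.$$

(b) The strict form of the lemma gives $\dot L\le-\epsilon|\mathbf x|^2$, and integration bounds $\int e^2$.

Now let the input be persistently exciting with constants $R,T,\beta$, and put $E^2=\int_t^{t+T}|\mathbf x|^2$. By (2), $\|\dot Z\|\le K|\mathbf x|$ for a constant $K$. Therefore $\|Z(t')-Z(t)\|\le K\sqrt T E$ on $[t,t+T]$, and

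$$
\sqrt\beta\,\|Z(t)\|\le\Big(\int_t^{t+T}|Z(t)\mathbf r(t')|^2dt'\Big)^{1/2}\le(1+KRT)E.
$$

Since $L(t+T)\le L(t)-\epsilon E^2$, the function $L$ loses a fixed fraction of its value in each window.

(c) If (4) fails, either $H$ has a pole in the closed right half-plane or $|H|>1/\mu$ somewhere on the imaginary axis. By continuity and conjugate symmetry, there is a point $s=\lambda+i\omega$ with $\lambda,\omega>0$ and $1/\mu<|H(s)|<\infty$.

Put $\nu=1/|H(s)|<\mu$. Choose $\gamma$ with $\gamma^2=\nu\overline{H(s)}$, so that $|\gamma|=1$, and let $\mathbf z_0=\gamma(s-A)^{-1}\mathbf b$. Then $\nu\mathbf 1^\top\bar{\mathbf z}_0=\gamma$. Consequently the real-linear map

$$B\mathbf z=(A-i\omega)\mathbf z+\nu\,\mathbf b\mathbf 1^\top\bar{\mathbf z}$$

on $\mathbb C^m$ satisfies $B\mathbf z_0=\lambda\mathbf z_0$. We will reproduce the flow of $B$ with admissible signals.

Restrict the input to any plane in $\mathbb R^N$, identified isometrically with $\mathbb C$. The components of the rows of $Z$ in this plane form a vector $\mathbf z\in\mathbb C^m$, which obeys

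$$\dot{\mathbf z}=A_\delta\operatorname{Re}(\bar r\mathbf z)\,r.$$

Let $T=2\pi/\omega$, $h=T/(2n)$ and $\phi_l=\phi_0+2\pi l/n$, with $\phi_0$ arbitrary. For $l=0,\dots,n-1$, make two presentations, each of duration $h$:

$$
(r,\delta)=(\sqrt2\,e^{i\phi_l},\ \nu),\qquad\text{then}\qquad(r,\delta)=(\sqrt2\,ie^{i\phi_l},\ -\nu). \tag{5}
$$

In the variable $\hat{\mathbf z}=e^{-i\phi_l}\mathbf z$, their generators are

$$B_+\hat{\mathbf z}=2A_\nu\operatorname{Re}\hat{\mathbf z},\qquad B_-\hat{\mathbf z}=2iA_{-\nu}\operatorname{Im}\hat{\mathbf z}.$$

These satisfy $\tfrac12(B_++B_-)-i\omega=B$. In the frame $\phi_0$, the map over a full period is

$$\big(e^{-2\pi i/n}e^{hB_-}e^{hB_+}\big)^n.$$

By the Lie product formula for real-linear maps, it tends to $e^{TB}$ as $n\to\infty$. The limit has the eigenvalue $e^{\lambda T}>1$. So for large $n$, and every $\phi_0$, the period map has spectral radius greater than one. Lemma 2 of the Appendix makes the signals smooth. ∎

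An equivalent form of (4) will be convenient. Set

$$q(z)=p(z)+\frac{\mu^2}{\sigma^2}=\sigma^{-2}+\sum_{j=1}^m\eta_1\cdots\eta_jz^j,\qquad\rho=\frac{\mu}{\sigma^2}.$$

Expansion gives $|p|^2-\mu^2|p-1|^2=\sigma^2(|q|^2-\rho^2)$. Suppose $|q|\ge\rho$ on the imaginary axis. Since $q-p=\mu\rho<\rho$, no polynomial on the segment from $p$ to $q$ has a root on that axis. Thus (4) is equivalent to

$$
q\text{ is Hurwitz},\qquad|q(iy)|\ge\rho\quad\text{for all real }y. \tag{6}
$$

This condition is unchanged when all rates are multiplied by the same positive number.

#### 2. Intuition for instability

The schedule (5) exaggerates the error on one input pattern and understates it on an orthogonal pattern. Under rapid alternation, the perturbation acts on the weight error as $\nu$ times a reflection. A suitably chosen reflection can send a vector in any direction. Turning the pair of patterns therefore lets the perturbation keep both its full size and its most harmful phase. With one input channel, only a choice of sign is available.

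### C. Speed limits for the two-stage model

Let $m=2$, and write $\alpha=\eta_2/\eta_1$, $\widetilde{\mathbf w}_2=\mathbf w_2-\mathbf w^*$ and $\widetilde{\mathbf W}=\mathbf w_1+\widetilde{\mathbf w}_2$.

#### 1. Two or more input channels

**Theorem 2.** *For $N\ge2$, the two-stage model is robustly stable if and only if*

$$
\alpha\le\alpha_{\rm vec}(\mu):=\frac{\sigma^2}{2(1-\sigma)}. \tag{7}
$$

*Above this value it is resonant. Strictly below it, the conclusions of Theorem 1(b) hold.*

*Proof.* Take $\eta_1=1$. The quadratic $q$ has positive coefficients and so is Hurwitz. Furthermore,

$$|q(iy)|^2-\rho^2=(\sigma^{-1}-\alpha y^2)^2+(1-\alpha/\alpha_{\rm vec})\,y^2.$$

This is nonnegative for all $y$ exactly when $\alpha\le\alpha_{\rm vec}$. It is positive for all $y$ when $\alpha<\alpha_{\rm vec}$. Now apply Theorem 1. ∎

Because $1-\sigma<\mu$, we have $\alpha_{\rm vec}>1-\mu$ for every $\mu$. Also $\alpha_{\rm vec}\sim\mu^{-2}$ as $\mu\to0$, so the unperturbed two-stage model is stable for every $\alpha$.

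The whole region (7) has an explicit Lyapunov function, obtained by adding one term to the function used in [1]:

$$
L=\tfrac12|\widetilde{\mathbf W}|^2+\tfrac12|\widetilde{\mathbf w}_2|^2+\frac\alpha\sigma|\mathbf w_1|^2. \tag{8}
$$

Indeed, with $k=1+\delta$ and $x_1=\mathbf w_1^\top\mathbf r$,

$$
\dot L=-\eta_1\big[ke^2-2\alpha(1-k/\sigma)\,e\,x_1+\alpha x_1^2\big]. \tag{9}
$$

The bracket is positive semidefinite when $\alpha(1-k/\sigma)^2\le k$. By convexity it suffices to check $k=1\pm\mu$, and both endpoints give (7).

#### 2. One input channel

For $\zeta>-1$ let

$$\Phi(\zeta)=\int_0^\infty\frac{\zeta\,dv}{v^2+2\zeta v+1}.$$

This function is strictly increasing, and it equals $\zeta\arccos\zeta/\sqrt{1-\zeta^2}$ for $|\zeta|<1$. Put $k_\pm=1\pm\mu$. For $\alpha>k_-/4$ define

$$
\Gamma(\alpha)=\tfrac12\log\frac{k_+}{k_-}-\Phi(\zeta_+)+\Phi(-\zeta_-),\qquad\zeta_\pm=\sqrt{\frac{k_\pm}{4\alpha}}. \tag{10}
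$$

As $\alpha$ grows, $\Gamma$ increases strictly from $-\infty$ to $\frac12\log(k_+/k_-)>0$. Let $\alpha_{\rm sc}(\mu)$ be its unique zero.

**Theorem 3.** *For $N=1$, the two-stage model is robustly stable if and only if $\alpha\le\alpha_{\rm sc}(\mu)$. Above this value it is resonant. Strictly below it, there are $C,\lambda>0$ such that, for all inputs and perturbations,*

$$
\|Z(t)\|\le C\exp\Big(-\lambda\eta_1\int_0^tr^2\Big)\|Z(0)\|. \tag{11}
$$

*Moreover, $\alpha_{\rm sc}>\alpha_{\rm vec}$, and $\alpha_{\rm sc}\sim\pi^2/(4\mu^2)$ as $\mu\to0$.*

The proof uses the worst-trajectory method for planar systems [3,4].

*Proof.* If $\alpha\le k_-/4$, then $\alpha<\alpha_{\rm vec}$. The proof of Theorem 1(b) then gives $\dot L\le-\epsilon r^2\|Z\|^2$, which implies (11). From now on let $\alpha>k_-/4$.

The weights are constant wherever $\tau=\eta_1\int_0^tr^2$ is constant. As functions of $\tau$ they satisfy

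$$w_1'=-k\widetilde W,\qquad\widetilde W'=-k\widetilde W+\alpha w_1,\qquad k(\tau)\in[k_-,k_+].$$

Along a nonzero solution the zeros of $w_1$ are isolated. At each of them, $v=\widetilde W/w_1$ jumps from $+\infty$ to $-\infty$. Between them,

$$v'=k(v^2-v)+\alpha,\qquad(\log|w_1|)'=-kv.$$

Let $k_*(v)=k_-$ for $v\ge0$ and $k_*(v)=k_+$ for $v<0$. Define

$$D(v)=k_*(v)(v^2-v)+\alpha>0,\qquad\psi(v)=\int_0^v\frac{k_*(x)\,x}{D(x)}\,dx,\qquad V=|w_1|e^{\psi(v)}.$$

Between the zeros of $w_1$,

$$
(\log V)'=\frac{\alpha v\,(k_*(v)-k)}{D(v)}\le0. \tag{12}
$$

Write $\psi(v)=\frac12\log(D(v)/\alpha)+\frac12\int_0^vk_*/D$. Rescaling the integration variable gives

$$
\psi(v)-\log|v|\to
\begin{cases}
\frac12\log(k_-/\alpha)-\Phi(-\zeta_-),&v\to+\infty,\\
\frac12\log(k_+/\alpha)-\Phi(\zeta_+),&v\to-\infty.
\end{cases}
$$

Hence $V$ lies between two positive multiples of $\|Z\|$, and $V$ is multiplied by $e^\Gamma$ at each zero of $w_1$. If $\Gamma\le0$, robust stability follows.

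If $\Gamma>0$, take $r\equiv1$ and $k=k_*(v)$. Then $v'=D(v)$, so $v$ crosses the real line in a fixed finite time, and $k$ is a periodic function of time. Equality holds in (12), so $V$ gains the factor $e^\Gamma$ in each period. By Lemma 2 the model is resonant.

If $\Gamma<0$, introduce the bounded function

$$\chi(v)=\int_{-\infty}^v\frac{dx}{k_-(x^2-x)+\alpha}.$$

Along solutions,

$$\frac{d\chi}{d\tau}=1+\frac{(k-k_-)(v^2-v)}{k_-(v^2-v)+\alpha}\ge1+\frac{(\log V)'}{\alpha}.$$

For $v\notin(0,1)$ the inequality holds because $v^2-v\ge0$. For $v\in(0,1)$ it follows from $v^2-v\ge-v$ and (12). Take $\lambda=\min\{\alpha,-\Gamma/\chi(\infty)\}$. Then $\log V-\lambda\chi$ has derivative at most $-\lambda$, and its jumps equal $\Gamma+\lambda\chi(\infty)\le0$. This proves (11).

Finally, set $\alpha=\alpha_{\rm vec}$ and follow the trajectory with $k=k_*$ between consecutive zeros of $w_1$. By (9), the function (8) is nonincreasing, and it decreases strictly near $w_1=0$. Thus $e^\Gamma<1$, which gives $\alpha_{\rm sc}>\alpha_{\rm vec}$. In particular $\alpha_{\rm sc}\to\infty$ as $\mu\to0$. Using $\Phi(\zeta)\sim\pi\zeta/2$ in (10) yields $\mu\sim\pi/(2\sqrt{\alpha_{\rm sc}})$. ∎

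### D. A speed limit for chains of every length

Call a chain *$\alpha$-slow* if $\eta_{j+1}\le\alpha\eta_j$ for all $j$. Call it *geometric* if equality holds for all $j$. The following theorem reduces the infinitely many $\alpha$-slow chains to three.

**Theorem 4.** *For $N\ge2$, the following are equivalent:*

*(i) every $\alpha$-slow chain, of every length, is robustly stable;*

*(ii) the geometric chains with ratio $\alpha$ and lengths $3$, $4$ and $5$ satisfy (6).*

*These statements hold exactly for $\alpha$ in an interval $(0,\alpha_\infty(\mu)]$, where*

$$
\frac{\sigma^2}2\le\alpha_\infty(\mu)\le\min\{\alpha_{\rm vec}(\mu),\alpha_*\}. \tag{13}
$$

*Here $\alpha_*=0.6823\ldots$ is the real root of $\alpha^3+\alpha=1$. Moreover, $\alpha_\infty\to\alpha_*$ as $\mu\to0$, and $\alpha_\infty\sim1-\mu$ as $\mu\to1$.*

The stability constant in (i) may depend on the chain.

*Proof.* Theorem 1 shows that (i) implies (ii). Assume (ii), and write $q_3,q_4,q_5$ for the three polynomials, with $\eta_1=1$. The Hurwitz condition for $q_3=\sigma^{-2}+z+\alpha z^2+\alpha^3z^3$ gives $\alpha<\sigma<1$.

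*Step 1: reduction to the imaginary axis.* It suffices to show that $|q(iy)|\ge\rho$ for every $\alpha$-slow chain and every $y>0$. Indeed, the $\alpha$-slow rate vectors of a given length form a convex set, and on this set no root of $q$ could then cross the imaginary axis. The set contains $\eta_j=\epsilon^{j-1}$ for small $\epsilon$. For these rates, the term of degree $j$ dominates $q(-\epsilon^{1/2-j})$ for each $j=0,\dots,m$. The signs alternate, so this $q$ has $m$ negative roots. Hence every $q$ in the set is Hurwitz.

*Step 2: a bound using at most six terms.* Fix a chain and $y>0$. Let $t_0=1$, let $t_j=\eta_1\cdots\eta_jy^j$ for $1\le j\le m$, and let $t_j=0$ otherwise. For any sequence $t$ vanishing at negative indices, put $\hat t_0=\sigma^{-2}t_0$ and $\hat t_j=t_j$ for $j\ne0$, and define

$$F_j(t)=\hat t_j-\hat t_{j-2}-\hat t_{j+2}.$$

We have $q(iy)=\sum_ji^j\hat t_j$. The even and odd subsequences of $\hat t$ are both log-concave. This follows from the decrease of the rates, together with $\hat t_0\hat t_4\le\sigma^{-2}\alpha^4t_2^2\le\hat t_2^2$.

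If $F_j(t)>0$, the terms with the parity of $j$ therefore decrease on both sides of $j$. Their alternating sum then has modulus at least $F_j(t)$. Writing $F_+=\max(F,0)$, we obtain

$$
|q(iy)|^2\ge F_j(t)_+^2+F_{j+1}(t)_+^2\qquad(j\ge0). \tag{14}
$$

*Step 3: the infinite geometric sequence.* Let $g_k(x)=\alpha^{k(k-1)/2}x^k$ for $k\ge0$, and put $f_j(x)=F_j(g(x))$. We construct intervals $[l_j,u_j]$, with $l_0=0$ and all other endpoints positive, such that

$$
\begin{gathered}
f_j\ge0,\quad f_{j+1}\ge0,\quad f_j^2+f_{j+1}^2\ge\rho^2\quad\text{on }[l_j,u_j],\\
f_j(l_j)\ge\rho,\qquad f_{j+1}(u_j)\ge\rho.
\end{gathered}\tag{15}
$$

For $j=0,1,2$, expansion gives

$$q_{j+3}(ix)=i^j\big(f_j(x)+if_{j+1}(x)\big).$$

Since $q_{j+3}$ is Hurwitz, its argument along the positive imaginary axis increases strictly from $0$ to $(j+3)\pi/2$. Let $[l_j,u_j]$ be the interval on which the argument lies in $[j\pi/2,(j+1)\pi/2]$. Then (15) follows from $|q_{j+3}(ix)|\ge\rho$.

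For $j=n+2$ with $n\ge1$, take $[l_j,u_j]=\alpha^{-n}[l_2,u_2]$. The identity $g_{n+k}(x)=g_n(x)g_k(\alpha^nx)$ gives

$$f_{n+2}(x)\ge g_n(x)f_2(\alpha^nx),\qquad f_{n+3}(x)=g_n(x)f_3(\alpha^nx).$$

The inequality $f_2(l_2)>0$ forces $l_2>1$. Hence $g_n(x)=\prod_{k<n}(\alpha^kx)\ge1$ on the new interval, and (15) carries over.

For $j\ge1$, the function $f_j$ is a nonnegative power of $x$ times a concave polynomial in $x^2$. As a function of $x^2$, it is therefore positive on an interval and log-concave there. So $\{x>0:f_j(x)\ge\rho\}$ is an interval. By (15),

$$
f_j\ge\rho\quad\text{on the closed interval with endpoints }u_{j-1}\text{ and }l_j. \tag{16}
$$

*Step 4: comparison with the given chain.* Put $x_k=\alpha^{-k}\eta_{k+1}y$ for $0\le k<m$. Put $x_k=0$ for $k\ge m$, and $x_{-1}=\infty$. This sequence is nonincreasing, and $t_{k+1}=\alpha^kx_kt_k$.

Suppose that $x>0$ and $x_j\le x\le x_{j-1}$. The quotients $\kappa_k=t_k/g_k(x)$ satisfy $\kappa_{k+1}=\kappa_kx_k/x$. They are thus largest at $k=j$, and $\kappa_j\ge\kappa_0=1$. It follows that $F_j(t)\ge\kappa_jf_j(x)$. In particular,

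$$
F_j(t)\ge f_j(x)\quad\text{if }x>0,\ \ x_j\le x\le x_{j-1}\ \text{ and }f_j(x)\ge0. \tag{17}
$$

Let $j\ge0$ be the first index with $x_j\le u_j$. It exists because $x_m=0$. There are two cases.

- If $x_j\ge l_j$, then $x_j>0$. Apply (17) with $x=x_j$ at both $j$ and $j+1$. Then (14) and (15) give $|q(iy)|\ge\rho$.
- Otherwise $j\ge1$, $x_j<l_j$ and $x_{j-1}>u_{j-1}$. So $[x_j,x_{j-1}]$ meets the interval in (16). At a common point, (17) gives $F_j(t)\ge\rho$, and again $|q(iy)|\ge\rho$.

This proves (i).

*Step 5: the range of $\alpha$.* Property (i) persists when $\alpha$ decreases. Property (ii) is closed in $\alpha>0$, because a limit of polynomials satisfying (6) has no root on the imaginary axis. Theorem 2 gives the upper bound $\alpha_{\rm vec}$.

For the lower bound, let $\alpha\le\sigma^2/2$. For any $\alpha$-slow chain, the coefficients $a_j$ of $q$ satisfy $a_{j-1}a_{j+1}\le a_j^2/2$. The coefficient of $y^{2j}$ in $|q(iy)|^2$ is

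$$a_j^2-2a_{j-1}a_{j+1}+2a_{j-2}a_{j+2}-\cdots.$$

The products decrease by log-concavity, so this coefficient is nonnegative. Hence $|q(iy)|\ge\sigma^{-2}>\rho$, and Step 1 gives (i).

Finally, apply the Routh–Hurwitz test to the polynomial $p$ of the geometric chains. Lengths $3$, $4$ and $5$ give, respectively,

$$\alpha<1,\qquad2\alpha^2<1,\qquad\alpha+\alpha^3<1.$$

Together these say $\alpha<\alpha_*$, which completes (13). For each such $\alpha$, the three functions $H$ are bounded on the imaginary axis, so (ii) holds for small $\mu$. This gives the limit as $\mu\to0$. As $\mu\to1$, both $\sigma^2/2$ and $\alpha_{\rm vec}$ are asymptotic to $1-\mu$. ∎

The table gives rounded values of the three limits. They are not used in any proof.

| $\mu$ | Bound of [1] | Two stages, $N=1$ | Two stages, $N\ge2$ | All lengths, $N\ge2$ |
|---|---|---|---|---|
| 0.1 | 0.9 | 244 | 98.8 | 0.67 |
| 0.5 | 0.5 | 6.97 | 2.80 | 0.57 |
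| 0.9 | 0.1 | 0.439 | 0.168 | 0.15 |

### E. Speed limit for tuning the oculomotor integrator

In the integrator model of [1], $\mathbf r$ is the activity of $N\ge2$ recurrently connected neurons driven by a scalar saccadic command $I(t)$. The equations are

$$
\begin{aligned}
\dot{\mathbf r}&=-Q\mathbf r+\mathbf k_{\rm s}I,& Q&=\mathbb I-\Omega+\mathbf k_{\rm PC}\mathbf w_{\rm PC}^\top,\\
\dot{\mathbf w}_{\rm PC}&=\eta_1(e+\xi)\mathbf r,&\dot\Omega&=-\eta_2\,\mathbf k_{\rm PC}(\mathbf w_{\rm PC}^\top\mathbf r)\mathbf r^\top.
\end{aligned}
$$

Here $e=-\mathbf d^\top Q\mathbf r$ is the retinal slip, written $\dot e$ in [1], and $|\xi|\le\mu|e|$. The fixed vectors satisfy $\mathbf d^\top\mathbf k_{\rm s}=1$ and $c:=\mathbf d^\top\mathbf k_{\rm PC}>0$. As in the learning rule of [1], the update acts on all entries of $\Omega$. Commands are measurable and locally bounded.

Set

$$\mathbf w_1=-c\,\mathbf w_{\rm PC},\qquad\mathbf w_2=\Omega^\top\mathbf d,\qquad\mathbf w^*=\mathbf d.$$

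These variables obey (1) with $m=2$ and rates $(c\eta_1,\eta_2)$. The matrix $M=(\mathbb I-\mathbf k_{\rm PC}\mathbf d^\top/c)Q$ is conserved and satisfies $\mathbf d^\top M=0$. The full system is therefore

$$
\dot{\mathbf r}=-M\mathbf r+c^{-1}\mathbf k_{\rm PC}\mathbf 1^\top Z\mathbf r+\mathbf k_{\rm s}I,\qquad\dot Z=A_\delta Z\mathbf r\mathbf r^\top. \tag{18}
$$

We call the data $(M,\mathbf d,\mathbf k_{\rm PC},\mathbf k_{\rm s})$ a *network*. For a given network, $\Omega$ and $\mathbf w_{\rm PC}$ are affine functions of $Z$. The necessity part of Theorem 2 does not apply directly, because $\mathbf r$ can now be steered only through $I$.

**Theorem 5.** *Let $N\ge2$, $c>0$ and $\alpha=\eta_2/\eta_1$.*

*(a) If $\alpha\le c\,\alpha_{\rm vec}(\mu)$, all solutions exist for all $t\ge0$ and satisfy $\|Z(t)\|\le C\|Z(0)\|$. The constant is independent of the command, the perturbation and the initial activity. If $\alpha<c\,\alpha_{\rm vec}(\mu)$, then also $\int_0^\infty e^2\le C\|Z(0)\|^2$, and $Z\to0$ exponentially whenever the activity is persistently exciting.*

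*(b) If $\alpha>c\,\alpha_{\rm vec}(\mu)$, no network has such a uniform bound. For any $\epsilon,K>0$, some initial activity and some smooth $I$ and $\delta$ carry a state with $\|Z\|<\epsilon$ to a state with $\|Z\|>K$.*

*(c) If $\alpha>c\,\alpha_{\rm vec}(\mu)$, there is a network with one integrating mode and $N-1$ decaying modes in which smooth periodic $I$ and $\delta$ produce an unstable periodic solution with $Z=0$. Some solution with $Z\ne0$ tends to it as $t\to-\infty$.*

*Proof.* (a) Apply Theorem 2 on the interval of existence. Since $Z$ is bounded, the equation for $\mathbf r$ is linear with locally bounded coefficients, so it cannot blow up in finite time. The remaining claims follow from Theorem 1(b).

For (b) and (c), fix an unstable schedule (5). While $\delta$ is constant and $\mathbf r$ stays on one line through the origin, the change in $Z$ depends only on $\delta$, the line, and the *exposure* $\int|\mathbf r|^2dt$. Each presentation in (5) has exposure $2h$.

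(b) Choose a unit vector $\mathbf n\perp\mathbf k_{\rm s}$ and place the schedule in the plane of these two vectors. Choose $\phi_0$ so that no presented line is parallel to $\mathbf k_{\rm s}$. Each line then contains a point of $\mathbf n+\mathbb R\mathbf k_{\rm s}$. Present that point until its exposure is $2h$.

After smoothing, we have an unstable periodic pair $\mathbf n+f(\tau)\mathbf k_{\rm s}$, $\delta(\tau)$ for (2). Choose a solution of that equation with $\|Z(0)\|<\epsilon$ and $\|Z(\tau_1)\|>K$ for some $\tau_1$.

In (18), put $t=\theta^2\tau$, $\mathbf r=\mathbf R/\theta$ and $I=\theta^{-3}f'(\tau)$, and start from $\mathbf R(0)=\mathbf n+f(0)\mathbf k_{\rm s}$. Then

$$\mathbf R'=\mathbf k_{\rm s}f'+\theta^2\big(-M+c^{-1}\mathbf k_{\rm PC}\mathbf 1^\top Z\big)\mathbf R,\qquad Z'=A_\delta Z\mathbf R\mathbf R^\top.$$

At $\theta=0$ this system has the chosen solution. By continuous dependence on $\theta$, the inequality $\|Z(\tau_1)\|>K$ persists for small $\theta>0$.

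(c) Take

$$M=\begin{pmatrix}0&-1\\0&2\end{pmatrix}\oplus\mathbb I_{N-2},\qquad\mathbf d=(2,1,0,\dots)^\top,\qquad\mathbf k_{\rm s}=(0,1,0,\dots)^\top,$$

and any $\mathbf k_{\rm PC}$ with $\mathbf d^\top\mathbf k_{\rm PC}=c$. When $Z=0$, each smooth function $v(t)$ gives a solution $\mathbf r=(v,\dot v,0,\dots)^\top$ with command $I=\ddot v+2\dot v$.

Place the schedule in the plane of the first two coordinates, choosing $\phi_0$ to avoid both axes. To present the line at angle $\phi$, let $\dot v=v\tan\phi$ until the exposure reaches $2h$. During this presentation,

$$\frac{d}{dt}v^2=|\mathbf r|^2\sin2\phi.$$

The two orthogonal presentations of a pair thus change $v^2$ by opposite amounts, each of size at most $2h$. Starting from $v=\sqrt{3h}$, we have $h\le v^2\le5h$ throughout. Each presentation takes finite time, and $v$ returns to its initial value after each pair. So $v$ is periodic and Lipschitz.

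Mollify $v$ and $\delta$. By Lemma 2, we obtain a smooth periodic solution of (18) with $Z=0$, along which the equation for $Z$ has a Floquet multiplier of modulus greater than one.

The linearization of (18) at this solution is block triangular, so it has the same multiplier. Its multipliers on the subspace $Z=0$ have modulus at most one. The unstable subspace is therefore nontrivial and meets $\{Z=0\}$ only at the origin. By the unstable manifold theorem, some point with $Z\ne0$ approaches the periodic solution in backward time. ∎

## III. Discussion

For two stages, the condition $\alpha\le1-\mu$ of [1] is strictly conservative at every perturbation level. The true limit is of order $\mu^{-2}$ for small $\mu$. For any number of channels, the late stage can safely be faster than the early stage whenever $\mu<(2\sqrt3-3)^{1/2}\approx0.68$. The conclusion of [1] nevertheless survives in two forms when $N\ge2$. Its bound is asymptotically exact as $\mu\to1$, and a ratio that is safe for chains of every length must be below $0.6824$.

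Several ingredients come from earlier work. The two-stage models and the first two terms of (8) are from [1]. The sufficiency in Theorem 1 is the usual circle-criterion argument [5,6], and the convergence proof is the usual persistent-excitation argument of adaptive control. Theorem 3 applies an established method for planar systems [3,4]; its contribution is the explicit boundary for this model.

It is also known that frequency-domain tests can become exact when the class of perturbations is enlarged. Hinrichsen and Pritchard [7] showed this for dynamic perturbations. Kharitenko and Scherer [8] showed it for a multiplier test when the system is repeated in arbitrarily many dimensions. In Theorem 1(c) the perturbation remains a single real gain, and two input channels suffice to realize the worst case. Theorem 5 realizes it through the recurrent dynamics.

The constant $\alpha_*$ is the one in the Hurwitz conditions of Lipatov and Sokolov [9] and of Katkova and Vishnyakova [10], which correspond to $\mu=0$. The coefficient argument for the lower bound in (13) is the classical one behind the "damping optimum" of controller design. To our knowledge, the exact reduction to three chains for every $\mu\in(0,1)$ is new.

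All of these limits concern the worst case, and restricted input statistics may allow faster consolidation. Theorem 5(b) uses large activity and fast commands, so a particular network with a prescribed bound on activity may tolerate a larger ratio. Part (c) shows that merely assuming bounded activity cannot improve the limit for all networks. For one input channel and three or more stages, we have proved only that (4) is sufficient. Additive noise and delays are not treated.

## Appendix: Stability definitions and theorems

### 1. Definitions

We use the Frobenius norm for matrices. A polynomial or matrix is *Hurwitz* if all its roots or eigenvalues have negative real part.

**Definition 1.** The model is *robustly stable* if there is a constant $C$ such that $\|Z(t)\|\le C\|Z(0)\|$ for all $t\ge0$, all initial weights, all inputs and all $|\delta|\le\mu$. By linearity, this is Lyapunov stability uniformly over inputs and perturbations. Time shifts preserve these signals, so the bound is also uniform in the initial time.

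**Definition 2.** The model is *resonant* if there are smooth $\mathbf r$ and $\delta$ with a common period and $|\delta|\le\mu$ for which the period map of (2) has spectral radius greater than one. Such a model has exponentially growing solutions and is not robustly stable.

**Definition 3.** An input is *persistently exciting* if there are $R,T,\beta>0$ such that $|\mathbf r|\le R$ and $\int_t^{t+T}\mathbf r\mathbf r^\top\succeq\beta\,\mathbb I$ for all $t\ge0$.

### 2. Lemmas and theorems

**Lemma 1 (bounded real lemma [6]).** *Let $H(s)=\mathbf c^\top(s-A)^{-1}\mathbf b$ be a minimal real realization with $A$ Hurwitz and $\mu\sup_\omega|H(i\omega)|\le1$. Then there is a symmetric $P\succ0$ such that*

$$2\mathbf x^\top P(A\mathbf x+\mathbf b\xi)\le\xi^2-\mu^2(\mathbf c^\top\mathbf x)^2\qquad\text{for all }\mathbf x,\xi.$$

*If $\mu\sup_\omega|H(i\omega)|<1$, then $P$ can be chosen so that this holds with $-\epsilon|\mathbf x|^2$ added on the right, for some $\epsilon>0$.*

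**Lemma 2 (smoothing).** *Suppose bounded measurable $\mathbf r$ and $\delta$, with a common period and $|\delta|\le\mu$, give (2) a period map of spectral radius greater than one. Then so do their convolutions with any sufficiently narrow nonnegative mollifier.*

*Proof.* Mollification preserves the period and the bounds. The coefficients of (2) converge in $L^1$ over one period, so the period maps converge by Grönwall's inequality. The spectral radius is continuous. ∎

**Unstable manifold theorem [11].** *At a fixed point of a smooth local diffeomorphism, let $E^u$ be the real generalized eigenspace of the derivative for the eigenvalues of modulus greater than one. There is a local manifold tangent to $E^u$ whose points converge to the fixed point under backward iteration. Eigenvalues on the unit circle are allowed.*

## References

[1] A. Alemi, E. R. F. Aksay and M. S. Goldman, A Lyapunov theory demonstrating a fundamental limit on the speed of systems consolidation, arXiv:2402.01605.

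[2] F. A. Miles and S. G. Lisberger, Plasticity in the vestibulo-ocular reflex: a new hypothesis, Annu. Rev. Neurosci. 4, 273 (1981).

[3] D. Holcman and M. Margaliot, Stability analysis of second-order switched homogeneous systems, SIAM J. Control Optim. 41, 1609 (2003).

[4] U. Boscain, Stability of planar switched systems: the linear single input case, SIAM J. Control Optim. 41, 89 (2002).

[5] K. S. Narendra and J. H. Taylor, *Frequency Domain Criteria for Absolute Stability* (Academic Press, 1973).

[6] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory* (SIAM, 1994).

[7] D. Hinrichsen and A. J. Pritchard, Destabilization by output feedback, Differential Integral Equations 5, 357 (1992).

[8] A. Kharitenko and C. W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, arXiv:2210.14992.

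[9] A. V. Lipatov and N. I. Sokolov, Some sufficient conditions for stability and instability of continuous linear stationary systems, Autom. Remote Control 39, 1285 (1979).

[10] O. M. Katkova and A. M. Vishnyakova, A sufficient condition for a polynomial to be stable, J. Math. Anal. Appl. 347, 81 (2008).

[11] M. Shub, *Global Stability of Dynamical Systems* (Springer, 1987).
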